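# A PLANAR STRAUSS CLUSTER RELAXES IN ORDER $n^{8/3}$ ITERATIONS OF THE METROPOLIS–HASTINGS ALGORITHM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Metropolis–Hastings algorithm with uniform one-point proposals is studied for the Strauss process with $n$ attracting points. The points lie on a fixed two-dimensional torus of side at least ten interaction radii, the attraction has any fixed strength, and $n$ is large. Except with probability $\exp(-cn^{2/3})$ the points form one cluster, and the algorithm confined to such patterns has a spectral gap of exact order $n^{-8/3}$. The unconfined algorithm converges in total variation at this rate, up to an error $\exp(-cn^{2/3})$, from every initial density which is at most $e^{\sqrt n}$ times the limiting density. The rate cannot be improved for this class of initial densities. In the relative supremum norm, exponentially many iterations are needed if the torus is large enough.

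**1. Introduction.** The subject of this paper is the convergence rate of the algorithm of Hastings (1970) for the clustering model of Strauss (1975). With attraction, the model exists only for a fixed or suitably restricted number $n$ of points, see Kelly & Ripley (1976). It is usually simulated by moving one point at a time, see Ripley (1987). Its patterns tend to collapse into a tight cluster (Gates & Westcott 1986), and it has served as a test problem for methods against slow convergence (Geyer & Thompson 1995).

Holden (1996) bounds the error $\sup|p^t/f-1|$, where $p^t$ is the density after $t$ iterations and $f$ is the limiting density. His last example, a density on a cube with peaks in two opposite corners, imitates the attractive Strauss process, and the rate he obtains for it is exponentially small in $n$. He points out that a Strauss cluster need not be taken apart in order to move, since it can also creep. This leaves open how slow the convergence really is.

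Recent spectral gap estimates for point processes, such as those of Kuchukova, Vempala & Zhang (2026) and Göbel et al. (2026), concern repulsive interaction. The polynomial bounds of Laddha & Vempala (2021) for coordinate updates require a uniform distribution on a convex set. We know of no earlier polynomial bound for the attractive Strauss process.

We take a fixed torus of side at least ten interaction radii and any fixed strength of attraction, and show that the relaxation time of the cluster is of order $n^{8/3}$. The upper and lower bounds agree up to constants. The same time scale governs convergence in total variation when $p^0\le e^{\sqrt n}f$, which includes a start with independent uniform points in a disc whose diameter is the interaction radius. Some restriction on the start is necessary. On a large torus there are frozen patterns, of negligible probability, which make convergence in Holden's norm exponentially slow.

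The exponent has a heuristic explanation. About $n^{1/3}$ points lie on the rim of the cluster, as for the random polygons of Rényi & Sulanke (1963). An iteration picks one of them with probability about $n^{-2/3}$, and then shifts the occupied region by about $1/n$. The variance per iteration is thus $n^{-8/3}$. The main work is to prove that these shifts do not cancel and that nothing else is slower.

Several known ideas enter the proof. The density is written as a mixture of uniform distributions by the method of Edwards & Sokal (1988), and the sets which arise are convex up to translation. Hessian estimates for the Neumann problem were used for variance bounds on convex sets by Klartag (2009). Here they are combined with a cancellation between pairs of points in contact, suggested by the event chains of Bernard, Krauth & Wilson (2009). This gives the central formula, Lemma 5. The conditioning argument in Lemma 2 is a form of correlation rounding, see Jain, Koehler & Risteski (2019). Section 6 uses planting and second moments, as in Achlioptas & Coja-Oghlan (2008).

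**2. The Strauss process and the algorithm.** Let $T=(\mathbb R/L\mathbb Z)^2$ with $L\ge10$. Two points are *far* if their distance exceeds 1. For $x=(x_1,\dots,x_n)\in T^n$, let $\Gamma(x)$ be the graph of far pairs and $|\Gamma(x)|$ its number of edges. The Strauss density with interaction parameter $1/\theta>1$ is

$$f(x)\propto\theta^{|\Gamma(x)|},\qquad 0<\theta<1 .$$

ALGORITHM.

1. Draw $x^0$ from a density $p^0$.
2. For $t=0,1,\dots$:
   (a) Choose $i\in\{1,\dots,n\}$ and $z\in T$ uniformly. Let $x'$ be $x^t$ with point $i$ moved to $z$.
   (b) Put $x^{t+1}=x'$ with probability $\min\{1,f(x')/f(x^t)\}$, and $x^{t+1}=x^t$ otherwise.

Throughout, $c$ and $C$ are positive constants which depend only on $L$ and $\theta$ and may change from line to line, and $n$ is large. Area and perimeter are written $|A|$ and $\operatorname{per}A$. The pattern $x$ without $x_i$ is $x_{-i}$. A subset of $T$ of diameter less than $L/3$ lifts isometrically to the plane, and we lift such sets without comment.

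Put $R=5/4$ and $v=\pi/4$. A *cluster* is a pattern of diameter at most $R$. Let $\Omega_n$ be the set of clusters, $Z_n=\int_{\Omega_n}\theta^{|\Gamma|}dx$, and $\mu=\mu_n$ the distribution $f$ conditioned on $\Omega_n$. Patterns in a fixed disc of diameter 1 have no far pairs, so $Z_n\ge v^n$.

By Jung's theorem, the smallest disc containing a cluster $Y$ has radius at most $R/\sqrt3<0.73$. Its centre lies in the convex hull of $Y$. Let $B(Y)$ be the concentric disc of radius $0.1$. No point of $B(Y)$ is far from a point of $Y$.

Let $d_Y(z)$ be the number of points of $Y$ which are far from $z$. Put $w_Y(z)=\theta^{d_Y(z)}$ if $Y\cup\{z\}$ is a cluster, and $w_Y(z)=0$ otherwise. Since $w_Y=1$ on $B(Y)$,

$$c\le W(Y):=\int w_Y\le C,\qquad c\le Z_{m+1}/Z_m\le C. \tag{1}$$

In particular, $\mu_m$ is within constant factors of the distribution of the first $m$ points under $\mu_{m+1}$.

The *confined algorithm* rejects all proposals outside $\Omega_n$. Its transition operator $P$ is reversible with respect to $\mu$. For complex $F\in L^2(\mu)$ put

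$$\mathcal E(F)=\langle F,(I-P)F\rangle,\qquad \mathcal D(F)=\sum_i E\operatorname{Var}(F\mid x_{-i}).$$

The spectral gap is the infimum of $\mathcal E(F)/\|F\|^2$ over nonzero $F$ with $EF=0$.

Given $x_{-i}$, the accepted moves of point $i$ have the symmetric density $\min\{w(z),w(z')\}/(L^2W)$. This kernel is positive semidefinite, and $\min\{w(z),w(z')\}\ge w(z)w(z')$. Hence $P$ is positive semidefinite and

$$c\,\mathcal D(F)\le n\,\mathcal E(F)\le\mathcal D(F). \tag{2}$$

A cluster is determined by its centre of mass $\bar x\in T$ and its *shape* $y=(x_i-\bar x)_{i\le n}$. Under $\mu$ the centre is uniform and independent of the shape. Thus $L^2(\mu)$ is the orthogonal sum of the spaces

$$L^2_k=\{F=e^{\mathrm ik\cdot\bar x}G(y)\},\qquad k\in(2\pi/L)\mathbb Z^2 .$$

These are invariant under $P$, which commutes with translations.

**3. The cluster in equilibrium.** The first lemma shows that little is lost by conditioning on $\Omega_n$.

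LEMMA 1. *Under $f$, the complement of $\Omega_n$ has probability at most $\exp(-cn^{2/3})$.*

PROOF. Divide $T$ into a fixed number of squares of diameter at most $0.005$. Call a square heavy if it holds at least $n^{2/3}$ points, and let $S$ be the union of the heavy squares. We use $f\le v^{-n}\theta^{|\Gamma|}$.

If two heavy squares are more than 1 apart, then $|\Gamma|\ge n^{4/3}$. This event has probability at most $(L^2/v)^n\theta^{n^{4/3}}$. At most $Cn^{2/3}$ points lie outside $S$, and there are boundedly many possible sets $S$. So the event $|S|\le0.78$ has probability at most $n^{Cn^{2/3}}(0.78/v)^n\le e^{-cn}$.

Suppose that neither event occurs. Then $S$ has diameter at most $1.01$, and therefore width at least $0.77$ in every direction. A point of degree less than $n^{2/3}$ in $\Gamma$ is within $1.005$ of all of $S$. Projection on the line through two such points shows that their distance is at most $2.01-0.77<R$. A pattern outside $\Omega_n$ must then consist of a cluster and $s\ge1$ points of degree at least $n^{2/3}$. By (1), this has probability at most

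$$\sum_{s\ge1}\binom ns L^{2s}\,\theta^{sn^{2/3}/2}\,\frac{Z_{n-s}}{Z_n}\le\sum_{s\ge1}\big(Cn\,\theta^{n^{2/3}/2}\big)^s .\qquad\square$$

Let $H$ denote differential entropy, and define under $\mu$

$$e_j=H(x_j\mid x_1,\dots,x_{j-1})-\log v .$$

These numbers are finite by (1). They are nonincreasing since the points are exchangeable.

LEMMA 2. *For $1\le j\le n$ we have $e_j\le Cj^{-2/3}$ and $e_1+\dots+e_j\ge0$. Moreover $E|\Gamma|\le Cn^{1/3}$ and $Z_n\le v^n\exp(Cn^{1/3})$.*

PROOF. Let $p$ be a density on a disc of radius $R$, and let $\Phi(p)$ be the probability that two independent points from $p$ are far. We first show that

$$H(p)\le\log v+C\,\Phi(p)^{2/5}. \tag{3}$$

Symmetric decreasing rearrangement preserves $H$, and by Riesz's inequality it does not increase $\Phi$ (Lieb & Loss 2001, Theorem 3.7). So let $p$ be radial, and let $m(s)$ be its mass outside radius $1/2+s$, for $0<s\le1$. If $z,z'$ both lie there and $\alpha$ is the angle between $z$ and $-z'$, then $|z-z'|\ge(1+2s)\cos(\alpha/2)$. This exceeds 1 when $\alpha^2\le s$. Hence $m(s)\le C\Phi^{1/2}s^{-1/4}$.

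For $\delta>0$ put $V(z)=2\log\max\{1,(|z|-1/2)/\delta\}$. Jensen's inequality gives

$$H(p)\le\log\int_{|z|\le R}e^{-V}+\int Vp\le\log(v+C\delta)+C\Phi^{1/2}\int_\delta^\infty s^{-5/4}ds .$$

Taking $\delta=\Phi^{2/5}$, or $\delta\to0$ if $\Phi=0$, proves (3).

Let $\phi$ be the probability under $\mu$ that $x_1$ and $x_2$ are far. For $2\le j<n$, let $p_j$ be the conditional density of $x_j$ given $x_1,\dots,x_{j-1}$. The conditional mutual information of $x_j$ and $x_{j+1}$, given these points, is $e_j-e_{j+1}$. Squared Hellinger distance is at most relative entropy, so

$$\big(\sqrt{E\Phi(p_j)}-\sqrt\phi\,\big)^2\le e_j-e_{j+1}.$$

With (3) this gives $\max\{e_j,0\}^{5/2}\le C_1(\phi+e_j-e_{j+1})$ for a constant $C_1$.

Suppose that $e_l>(2C_1\phi)^{2/5}$. Then $e_j-e_{j+1}\ge ce_j^{5/2}$, and so $e_{j+1}^{-3/2}-e_j^{-3/2}\ge c$, for $2\le j<l$. Since $e_1=\log(L^2/v)$, we conclude that for all $l\le n$

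$$e_l\le C\big(l^{-2/3}+\phi^{2/5}\big).$$

The chain rule for entropy gives

$$e_1+\dots+e_n=\log(Z_n/v^n)+\binom n2\phi\log(1/\theta),$$

where both terms on the right are nonnegative. Thus $n^2\phi\le C(n^{1/3}+n\phi^{2/5})$, which forces $\phi\le Cn^{-5/3}$. The three upper bounds follow. The partial sums are nonnegative because the sequence is nonincreasing and its total is nonnegative. □

**4. A mixture of convex sets.** Under a distribution $P_0$, with expectation $E_0$, let the radii $r_{ij}=r_{ji}$ be independent, equal to $R$ with probability $\theta$ and to 1 otherwise. Put

$$K_r=\{x\in T^n:\ |x_i-x_j|\le r_{ij}\text{ for all }i\ne j\}.$$

Give $(x,r)$ the joint distribution $Z_n^{-1}1\{x\in K_r\}\,dx\,P_0(dr)$. From now on $E$ refers to this distribution. The pattern $x$ has distribution $\mu$, and given $r$ it is uniform on $K_r$. In terms of centre and shape, $K_r=T\times K_r^0$, where $K_r^0$ is a convex body of dimension $2n-2$.

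Given $r$ and $x_{-i}$, the point $x_i$ is uniform on the intersection $A_i$ of the discs with centres $x_j$ and radii $r_{ij}$. This set contains $B(x_{-i})$, so $c\le|A_i|\le C$. Let $a_{ij}$ be the length of the part of $\partial A_i$ on the circle about $x_j$.

The boundary of $K_r$ consists of the faces $\Sigma_{ij}=\{x\in K_r:|x_i-x_j|=r_{ij}\}$. On $\Sigma_{ij}$, let $\sigma_{ij}$ be $dx_{-i}$ times arc length in $x_i$. This is surface measure divided by $\sqrt2$, so $\sigma_{ij}=\sigma_{ji}$. For a function $g$ of $x_{-i}$,

$$\int_{\Sigma_{ij}}g\,d\sigma_{ij}=\int_{K_r}g\,\frac{a_{ij}}{|A_i|}\,dx. \tag{4}$$

The next lemma shows that the arcs are short.

LEMMA 3. *For each $i$, $\ E\sum_ja_{ij}^2\le Cn^{-1/3}$ and $E\operatorname{per}A_i\ge\pi$.*

PROOF. The divergence theorem for the vector field $y$ gives

$$(2n-2)\operatorname{vol}K_r=\sum_{i<j}r_{ij}\,\sigma_{ij}(\Sigma_{ij}).$$

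Write $\ell=\operatorname{per}A_i$, $\xi=\ell/(4|A_i|)$ and $Q=\ell^2/(4\pi|A_i|)$. By (4), exchangeability and $r_{ij}\ge1$, we have $E\xi\le1$. The isoperimetric inequality says that $Q\ge1$. Since $\ell=\pi Q/\xi$, it follows that $E\ell\ge\pi$.

We also have $Q=\xi^2|A_i|/v$, and $E\log(|A_i|/v)\le e_n$ because conditioning on $r$ reduces entropy. Therefore

$$E\big[\log Q+2(\xi-1-\log\xi)\big]\le e_n\le Cn^{-2/3}. \tag{5}$$

Both terms in the bracket are nonnegative, and their sum is at least $c$ when $Q/\xi>4/3$. So $\ell>4\pi/3$ has probability at most $Cn^{-2/3}$.

Suppose that $\ell\le4\pi/3$, so that $\kappa=2\pi/\ell\ge3/2$. Parametrize $\partial A_i$ by arc length as $\gamma(s)$, with mean $\bar\gamma$ and outer normal $\nu(s)$. As in Hurwitz's proof of the isoperimetric inequality, Wirtinger's inequality gives

$$\int|\nu-\kappa(\gamma-\bar\gamma)|^2ds\le2\ell-4\kappa|A_i|=2\ell(1-1/Q)\le C\log Q .$$

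On the circle about $x_j$, the vector in the integrand is $(1/r_{ij}-\kappa)\gamma$ plus a constant, and $\kappa-1/r_{ij}\ge1/2$. A disc of radius $s$ meets a circle in length at most $2\pi s$, so this part of the boundary contributes at least $ca_{ij}^3$. Together with (5), this shows that $E\sum_ja_{ij}^3\le Cn^{-2/3}$. Since $\sum_ja_{ij}\le C$, the Cauchy–Schwarz inequality completes the proof. □

We can now construct a function which changes slowly under the algorithm.

LEMMA 4. *For $k=(2\pi/L,0)$ there is an $F\in L^2_k$ with $|F|=1$ and $\mathcal D(F)\le Cn^{-5/3}$.*

PROOF. Let $A(Y)=\{z\in T:d_Y(z)=0\}$ and $\theta_1=(1+\theta)/2$. We first show that, for $Y=x_{-n}$,

$$E\int_T\big(\theta_1^{d_Y(z)}-\theta^{d_Y(z)}\big)dz\le Cn^{-2/3}. \tag{6}$$

Form a set $S$ by keeping each $j$ with $r_{nj}=1$ independently with probability $1/2$. Put $A'=A(x_S)\supset A_n$. Given $Y$, the radii $r_{nj}$ have density $|A_n|/W(Y)$ with respect to $P_0$. Hence

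$$E\Big[\frac{|A'|-|A_n|}{|A_n|}\,\Big|\,Y\Big]=\frac{\int\theta_1^{d_Y}-W(Y)}{W(Y)} .$$

As $W(Y)\le\int\theta^{d_Y}$, the left side of (6) is at most $C\,E(|A'|-|A_n|)$.

Suppose that $S\ne\emptyset$. Let $h',h$ be the support functions of $A',A_n$, and $\omega',\omega$ their boundary length measures on the circle of normal directions. Both boundaries consist of arcs of radius at most $R$, so these measures have density at most $R$. Therefore

$$|A'|-|A_n|=\tfrac12\int(h'-h)\,d(\omega'+\omega)\le R\,(\operatorname{per}A'-\operatorname{per}A_n).$$

In each direction the widths of $A'$ and $x_S$ add up to at most 2. By Cauchy's formula, $\operatorname{per}A'\le2\pi-\operatorname{per}\operatorname{conv}x_S$.

The set $S$ can be obtained by deleting the indices of the points far from $x_n$ from a set $S_0$, which is independent of $x$ and contains each $j<n$ independently with probability $1-\theta_1$. By Lemma 2, we have $S=S_0$ and $\#S_0\ge cn$, except with probability $Cn^{-2/3}$. Since $E\operatorname{per}A_n\ge\pi$, (6) will follow from

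$$E\operatorname{per}\operatorname{conv}(x_1,\dots,x_m)\ge\pi-Cn^{-2/3}\qquad\text{for }m\ge cn. \tag{7}$$

Bronshtein (1976) showed that the convex subsets of a fixed disc have a $\delta$-net in Hausdorff distance with at most $\exp(C\delta^{-1/2})$ members. Take $\delta=n^{-2/3}$, and let $\ell$ be the perimeter in (7). The $m$ points lie in the $\delta$-neighbourhood of the member closest to their hull. This neighbourhood has perimeter at most $\ell+4\pi\delta$. Lemma 2 and the isoperimetric inequality give

$$m\log v\le H(x_1,\dots,x_m)\le Cn^{1/3}+m\,E\log\frac{(\ell+4\pi\delta)^2}{4\pi}.$$

Jensen's inequality yields (7), and so (6) holds.

Let $b(Y)$ be the centroid of $A(Y)$, and put $F(x)=e^{\mathrm ik\cdot b(x)}$. Let $U=A(x_{-n})\setminus A(x)$. Then $|b(x)-b(x_{-n})|\le C|U|$, so $\mathcal D(F)\le Cn\,E|U|^2$.

The set $U$ can be cut into boundedly many pieces of diameter at most 1. So $|U|^2$ is at most $C$ times the measure of the pairs $z,z'\in U$ which are not far. Adding such a pair to $x_{-n}$ gives a cluster $Y$ of $n+1$ points with no new far pairs, and both added points are far from $x_n$. By symmetry in the points of $Y$,

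$$E|U|^2\le\frac{C\,Z_{n+1}}{n^2Z_n}\int\!\!\int_T d_Y(z)\big(d_Y(z)-1\big)\theta^{d_Y(z)-2}\,dz\,\mu_{n+1}(dY).$$

For integers $d\ge0$ we have $d(d-1)\theta^{d-2}\le C(\theta_1^d-\theta^d)$. Now (1), and (6) for $n+2$ points, give $E|U|^2\le Cn^{-8/3}$. □

**5. Convergence for fixed radii.** Fix $r$, and let $\|\cdot\|_r$ be the $L^2$ norm for the uniform distribution on $K_r$. Let $F_i$ be the conditional mean of $F$ given $r$ and all points but $x_i$. Let $F_{ij}$ be its conditional mean given $r$ and all points but $x_i,x_j$. Put

$$\mathcal D_r(F)=\sum_i\|F-F_i\|_r^2,\qquad\text{so that}\qquad E\,\mathcal D_r(F)\le\mathcal D(F).$$

The following formula links the jumps of the algorithm to the Laplacian $\Delta=\sum_i\Delta_i$ on $K_r$. It needs no smoothness of $F$.

LEMMA 5. *Let $F\in L^2(K_r)$, and let $u$ in the Sobolev space $H^2(K_r)$ have zero normal derivative. Put $J_{ij}=\nabla_iu\cdot(x_i-x_j)/r_{ij}$ on $\Sigma_{ij}$. Then*

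$$\int_{K_r}F\,\Delta u=\sum_i\int_{K_r}(F-F_i)\,\Delta_iu+\sum_{i\ne j}\int_{\Sigma_{ij}}(F_i-F_{ij})\,J_{ij}\,d\sigma_{ij}, \tag{8}$$

*and*

$$\sum_{i\ne j}\|F_i-F_{ij}\|_r^2\le Cn\,\mathcal D_r(F). \tag{9}$$

PROOF. By (4), $F_i$ and $F_{ij}$ belong to $L^2(\sigma_{ij})$. Since $F_i$ does not depend on $x_i$, the divergence theorem in $A_i$ gives

$$\int_{K_r}F_i\,\Delta_iu=\sum_{j\ne i}\int_{\Sigma_{ij}}F_i\,J_{ij}\,d\sigma_{ij}.$$

This holds for all smooth $u$, and by the trace theorem for all $u\in H^2$. The normal derivative on $\Sigma_{ij}$ is $(J_{ij}+J_{ji})/\sqrt2$, which vanishes. Since $F_{ij}=F_{ji}$, the terms with $F_{ij}$ in (8) cancel in pairs. This proves (8).

For (9), fix the pattern $Y$ of all points but $x_i,x_j$. Let $U$ be the set of allowed positions $(a,b)$ of these two points. On $U$, $F_j$ is a function of $a$ and $F_i$ is a function of $b$.

Take an allowed $a$, any $b\in B(Y\cup\{a\})$ and any $a'\in B(Y)$. Then $(a,b)\in U$. The centre of $B(Y)$ lies in the hull of $Y$, so $|a'-b|\le0.73+0.2$, and $(a',b)\in U$ as well. Write $F_j(a)-F_j(a')$ as the sum of the four differences along the sequence

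$$F_j(a),\quad F(a,b),\quad F_i(b),\quad F(a',b),\quad F_j(a').$$

Average over $b$ and $a'$, square, and integrate over $a$. If $m$ is the mean of $F_j$ on $B(Y)$, this gives

$$\int|F_j(a)-m|^2da\le C\int_U\big(|F-F_i|^2+|F-F_j|^2\big).$$

The same bound follows for $\int_U|F-m|^2$, and hence for $\int_U|F-F_{ij}|^2$. Integrate over $Y$, use $\|F_i-F_{ij}\|_r\le\|F-F_{ij}\|_r$, and sum over $i$ and $j$. □

Let $\lambda(r)$ be the Poincaré constant of $K_r^0$. This is the least number such that $\operatorname{Var}g\le\lambda(r)E|\nabla g|^2$ for all smooth $g$, under the uniform distribution on $K^0_r$.

PROPOSITION 1. *Let $F=e^{\mathrm ik\cdot\bar x}G(y)\in L^2_k$. Then for every $r$*

$$\operatorname{Var}(G\mid r)\le Cn\big(1+\lambda(r)\big)\mathcal D_r(F). \tag{10}$$

*If $k\ne0$, then also*

$$|EG|^2\le C\big(1+n^{5/3}|k|^{-2}\big)\mathcal D(F). \tag{11}$$

PROOF. On a bounded convex domain, a solution $U$ of the homogeneous Neumann problem with $\Delta U\in L^2$ belongs to $H^2$. It satisfies $\|\nabla^2U\|\le\|\Delta U\|$, where the Hessian carries the Hilbert–Schmidt norm (Grisvard 1985, Sections 3.1–3.2).

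Let $U$ be the solution with mean zero of $(|k|^2/n-\Delta)U=G-E(G\mid r)$ on $K_r^0$, with zero normal derivative. Put $u=e^{\mathrm ik\cdot\bar x}U$ and $g=e^{\mathrm ik\cdot\bar x}(G-E(G\mid r))$. The metric on $K_r$ is $n|d\bar x|^2+|dy|^2$. Hence $-\Delta u=g$ and $\|\nabla u\|_r^2\le\lambda(r)\|g\|_r^2$, while

$$\|\nabla^2u\|_r^2=\frac{|k|^4}{n^2}\|U\|_r^2+\frac{2|k|^2}{n}\|\nabla U\|_r^2+\|\nabla^2U\|_r^2\le\|g\|_r^2 .$$

Let $z_0$ be the centre of $B(x_{-i})$. Then $(z-z_0)\cdot\nu\ge0.1$ on $\partial A_i$. For $\psi\in H^1(A_i)$, the divergence theorem for the field $|\psi|^2(z-z_0)$ gives

$$\int_{\partial A_i}|\psi|^2\le C\int_{A_i}\big(|\psi|^2+|\nabla\psi|^2\big).$$

Apply this to the components of $\nabla_iu$, integrate over $x_{-i}$ and sum over $i$. The result is

$$\frac1{\operatorname{vol}K_r}\sum_{i\ne j}\int_{\Sigma_{ij}}|J_{ij}|^2d\sigma_{ij}\le C\big(1+\lambda(r)\big)\|g\|_r^2 .$$

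Now use (8) with the complex conjugate of $u$, and divide by $\operatorname{vol}K_r$. The left side has modulus $\|g\|_r^2$. By the Cauchy–Schwarz inequality, (4) and (9), the right side has modulus at most $C\|g\|_r\{n(1+\lambda(r))\mathcal D_r(F)\}^{1/2}$. This proves (10).

For (11), take $u=e^{-\mathrm ik\cdot\bar x}$, which has zero normal derivative for every $r$. Here $\Delta_iu=-|k|^2u/n^2$ and $|J_{ij}|\le|k|/n$. Averaging (8) over $r$ and using (4), we get

$$\frac{|k|^2}n|EG|\le\frac{|k|^2}{n^2}\sum_iE|F-F_i|+\frac{C|k|}n\sum_{i\ne j}E\big[\,|F_i-F_{ij}|\,a_{ij}\big].$$

The first sum is at most $\{n\mathcal D(F)\}^{1/2}$. By (9) and Lemma 3, the second is at most $C\{n\mathcal D(F)\cdot n^{2/3}\}^{1/2}$. □

**6. Random radii and the convergence rate.** It remains to bound $\lambda(r)$ and to show that $E(G\mid r)$ depends little on $r$. Both rest on the sparseness of $\Gamma$.

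Define $D$ by $\theta^D=n^{-5/4}$, so that $D\le C\log n$. Call a planar point set monotone if it can be ordered so that both coordinates are monotone. Let $\mathcal S$ be the set of clusters in which $\Gamma$ has all degrees at most $D$ and every monotone subset has at most $n^{0.51}$ points. This set is invariant under translation and relabelling. All terms $o(1)$ below are uniform in $F$ and $k$.

LEMMA 6. *For $x\in\mathcal S$, the graph $\Gamma(x)$ has at most $n^{0.52}$ non-isolated vertices. For $F\in L^2(\mu)$,*

$$E\big[|F|^2;\,x\notin\mathcal S\big]\le C(\log n)^2\,\mathcal D(F)+o(1)\|F\|^2 .$$

*In particular, $\mu(\mathcal S)\to1$.*

PROOF. If $x_i$ is far from $x_j$, then so is the whole half-plane $(z-x_i)\cdot(x_i-x_j)\ge0$. Hence one of the four closed coordinate quadrants at $x_i$ holds at most $D$ points. Classify the non-isolated vertices by the direction of this quadrant and the number of points in it. Each of the at most $4D$ classes is monotone, which proves the first claim.

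Given $x_{-i}$, the degree of $i$ exceeds $D$ with probability at most $C\theta^D$, by (1). Split $F$ into $E(F\mid x_{-i})$ and the remainder, and sum over $i$. This gives

$$E\big[|F|^2;\text{ some degree exceeds }D\big]\le2\mathcal D(F)+Cn^{-1/4}\|F\|^2 .$$

Let $N$ be the set of clusters with a monotone subset of more than $n^{0.51}$ points. Run the confined algorithm for $t=\lceil n\log^2n\rceil$ iterations from any cluster. A proposal in $B(x_{-i})$ is always accepted. So with probability $1-o(1)$ every point has moved, and the pattern is a subset of the $t$ independent uniform proposals.

A lifted cluster meets at most four copies of the fundamental square. The probability that some $s=\lceil n^{0.51}/4\rceil$ of the proposals form a monotone set in that square is at most $2\binom ts/s!=o(1)$. Thus $P^t1_N=o(1)$ uniformly, and by reversibility

$$\|1_NP^tF\|^2\le E\big[|F|^2P^t1_N\big]=o(1)\|F\|^2 .$$

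Finally, $\|F-P^tF\|^2\le t\,\mathcal E(F)\le(t/n)\mathcal D(F)$ by the spectral theorem and (2). □

For two clusters put $\Psi(x,x')=\theta^{-|\Gamma(x)\cap\Gamma(x')|}$.

LEMMA 7. *If $x,x'\in\mathcal S$ and $\tau$ is a uniform relabelling, then $E_\tau\Psi(x,\tau x')^{6/5}\le1+n^{-0.9}$.*

PROOF. A component of $\Gamma(x)\cap\Gamma(\tau x')$ with $s\ge2$ vertices has at most $\min\{s^2,sD\}/2$ edges. Its factor in $\Psi^{6/5}$ is therefore at most $\beta_s=\min\{\theta^{-3s^2/5},n^{3s/4}\}$. Each component has a spanning tree. So $\Psi^{6/5}$ is at most the sum of $\prod\beta_s$ over all families of disjoint trees in the common graph, each with at least one edge. The empty family contributes 1.

Put $V=n^{0.52}$. A tree with $s$ vertices has at most $VD^s$ embeddings in either graph, and $\Gamma(x)$ contains at most $V(4D)^s$ such trees. A disjoint family in $\Gamma(x)$ has at most $V\le n/2$ vertices in all. It therefore lies in $\Gamma(\tau x')$ with probability at most $\prod V(2D/n)^s$. Hence

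$$E_\tau\Psi^{6/5}\le\exp\Big(V^2\sum_{s\ge2}(8D^2/n)^s\beta_s\Big).$$

For $s\le8$ use $\beta_s\le C$, and for $s\ge9$ use $\beta_s\le n^{3s/4}$. The exponent is then at most $n^{-0.96}(\log n)^C$. □

PROPOSITION 2. *For every $F=e^{\mathrm ik\cdot\bar x}G(y)\in L^2_k$,*

$$\|F\|^2\le Cn^{7/6}\mathcal D(F)+C|EG|^2 .$$

PROOF. The distribution of $r$ has density $\zeta(r)=\operatorname{vol}K_r/Z_n$ with respect to $P_0$. For a scalar or matrix function $G$ of the shape, put

$$M_G(r)=\frac1{Z_n}\int_{K_r\cap\mathcal S}G\,dx=\zeta(r)\,E(G1_{\mathcal S}\mid r).$$

Then $E_0M_G=E[G1_{\mathcal S}]$. Two clusters both lie in $K_r$ with $P_0$-probability $\theta^{|\Gamma(x)\cup\Gamma(x')|}$. So, with $x,x'$ independent under $\mu$,

$$E_0|M_G-E_0M_G|^2=E\big[\langle G(y),G(y')\rangle\,(\Psi(x,x')-1);\ x,x'\in\mathcal S\big]. \tag{12}$$

Matrices carry the Hilbert–Schmidt product here. The kernel $\Psi-1$ is symmetric and nonnegative. By Lemma 7 and exchangeability, its integral over $x'\in\mathcal S$ is at most $n^{-0.9}$ for each $x\in\mathcal S$. Hence (12) is at most $n^{-0.9}E|G|^2$.

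For $G=y\otimes y$ we need a better bound. The variable $\langle y,\tau y'\rangle$ has mean zero, and a transposition changes it by at most $C$. Such a function of a uniform permutation has tails at most $2\exp(-cs^2/n)$ (Maurey 1979). Its twelfth moment is thus at most $Cn^6$. By Hölder's inequality and Lemma 7, (12) is in this case at most $Cn\,(n^{-0.9})^{5/6}=Cn^{1/4}$.

Exchangeability and $\sum y_i=0$ give $E[y_i\otimes y_j]=-E[y_1\otimes y_1]/(n-1)$ for $i\ne j$. So $E[y\otimes y]$, and with it $E_0M_{y\otimes y}$, has operator norm at most $C$.

Call $r$ *regular* if

$$M_1(r)\ge0.9,\qquad\zeta(r)\le1.1,\qquad\|M_{y\otimes y}(r)\|_{\rm op}\le n^{1/7}.$$

We have $\zeta\ge M_1$ and $E_0(\zeta-M_1)=1-\mu(\mathcal S)=o(1)$. The bounds above show that $P_0(r\text{ is not regular})=o(1)$.

The same holds conditionally on any $x\in\mathcal S$. Indeed, given $x$, the density of $r$ with respect to $P_0$ is $\theta^{-|\Gamma(x)|}1\{x\in K_r\}$. Regularity is invariant under relabelling, so this density may be replaced by its average over the relabellings of $x$. That average has second moment $E_\tau\Psi(x,\tau x)\le2$. The Cauchy–Schwarz inequality gives

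$$\Pr(r\text{ is regular}\mid x)\ge1/2\qquad\text{for all }x\in\mathcal S. \tag{13}$$

We quote two facts about the uniform distribution on a convex body in $\mathbb R^m$, $m\ge2$. Both have universal constants.

- If a linear function has modulus at most $s$ with probability at least $3/4$, then its second moment is at most $Cs^2$ (Borell 1974).
- The Poincaré constant is at most $C\log m$ times the operator norm of the covariance matrix (Klartag 2023).

Let $r$ be regular. Given $r$, the set $\mathcal S$ has probability at least $9/11$. For a unit vector $e$, the part of $\mathcal S$ where $|\langle e,y\rangle|>10n^{1/14}$ has probability at most $1/90$. The two facts give $\lambda(r)\le Cn^{1/7}\log n\le n^{1/6}$. By (10),

$$E\big[\operatorname{Var}(G\mid r);\ r\text{ regular}\big]\le Cn^{7/6}\mathcal D(F). \tag{14}$$

Write $\bar G=E(G\mid r)$. Then $M_G=\bar GM_1+\zeta\,E((G-\bar G)1_{\mathcal S}\mid r)$. For regular $r$ it follows that $|\bar G|^2\le C|M_G|^2+C\operatorname{Var}(G\mid r)$. By (13) and (14),

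$$E\big[|F|^2;\,x\in\mathcal S\big]\le2E\big[|G|^2;\ r\text{ regular}\big]\le Cn^{7/6}\mathcal D(F)+CE_0|M_G|^2 .$$

By (12) and $\mu(\mathcal S)\to1$, we have $E_0|M_G|^2\le2|EG|^2+o(1)\|F\|^2$. Add the bound of Lemma 6 and absorb the terms $o(1)\|F\|^2$ on the left. □

We can now state the main result.

THEOREM. *Fix $L\ge10$ and $0<\theta<1$. There are positive constants $c$, $C$ and $n_0$, depending only on $L$ and $\theta$, such that the following holds for $n\ge n_0$, with $\varepsilon_n=\exp(-cn^{2/3})$.*

1. *The set $\Omega_n$ has probability at least $1-\varepsilon_n$ under $f$. The spectral gap of the algorithm confined to $\Omega_n$ lies between $cn^{-8/3}$ and $Cn^{-8/3}$.*
2. *If $p^0\le e^{\sqrt n}f$, then the unconfined algorithm satisfies, for all $t\ge0$,*
$$\|p^t-f\|_{TV}\le C\exp(-ct/n^{8/3})+\varepsilon_n .$$
3. *There is a density $p^0\le3f$ for which the unconfined algorithm satisfies, for all $t\ge0$,*
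$$\|p^t-f\|_{TV}\ge\tfrac14\exp(-Ct/n^{8/3})-\varepsilon_n .$$

Part 2 is stronger than what the spectral gap alone gives. There is no factor $\log\sup(p^0/f)$ in the number of iterations, since most of the initial error is removed at the faster rate of Proposition 2.

PROOF OF THE THEOREM. Combine (2), (11) and Proposition 2. For $F\in L^2_k$ with $k\ne0$,

$$\mathcal E(F)\ge c\min\big\{n^{-13/6},\,|k|^2n^{-8/3}\big\}\|F\|^2. \tag{15}$$

For $F\in L^2_0$ with mean zero,

$$\mathcal E(F)\ge cn^{-13/6}\|F\|^2. \tag{16}$$So the gap is at least $cn^{-8/3}$. The function in Lemma 4 has mean zero, norm 1 and $\mathcal E(F)\le Cn^{-8/3}$. With Lemma 1, this proves part 1.

In parts 2 and 3 it suffices to treat $t\le n^4$. The distance is nonincreasing in $t$, and for $t\ge n^4$ the exponential terms are negligible compared with $\varepsilon_n$.

If $p^0\le e^{\sqrt n}f$, then $p^t\le e^{\sqrt n}f$ for all $t$. Start the confined algorithm from $p^0$ conditioned on $\Omega_n$. The two algorithms can be coupled to agree as long as the unconfined one stays in $\Omega_n$. By Lemma 1, they agree up to time $n^4$ except with probability $\exp(-cn^{2/3})$. It is therefore enough to compare the confined algorithm with $\mu$.

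Let $h^t=P^th^0$ be its density with respect to $\mu$, so that $\|h^0\|\le2e^{\sqrt n}$. Let $h^t_k$ be the component in $L^2_k$. Put $t_1=\lceil C_2n^{8/3}\rceil$, and note that $n^{8/3}=n^{13/6}\sqrt n$. If the constant $C_2$ is large, (15) and (16) give

$$\|h_0^{t_1}-1\|^2+\sum_{|k|^2\ge\sqrt n}\|h_k^{t_1}\|^2\le1 .$$

For each shape, the components are Fourier coefficients of a nonnegative function of $\bar x$. Hence $|h_k^{t_1}|\le h_0^{t_1}$ pointwise, and $\|h_k^{t_1}\|\le2$ for every $k$. For $s\ge n^{8/3}$ we obtain

$$\|h^{t_1+s}-1\|^2\le\exp(-cs/n^{13/6})+4\sum_{k\ne0}\exp\big(-c|k|^2s/n^{8/3}\big)\le C\exp(-cs/n^{8/3}).$$

This proves part 2, since smaller times are covered by increasing $C$.

For part 3, take $F$ from Lemma 4 and $h^0=1+\operatorname{Re}F$. Then $p^0\le3f$. The function $F$, its conjugate and the constants lie in three different spaces $L^2_k$. Since $P$ is positive semidefinite, Jensen's inequality gives

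$$\langle h^t-1,\operatorname{Re}F\rangle=\tfrac12\langle F,P^tF\rangle\ge\tfrac12\big(1-Cn^{-8/3}\big)^t .$$

The left side is at most twice the total variation distance. □

**7. Examples.** The first example gives a start which is easy to simulate and is covered by the theorem.

EXAMPLE 1. Let the initial points be independent and uniform in a fixed disc of diameter 1. There are no far pairs, so Lemmas 1 and 2 give $p^0\le\exp(Cn^{1/3})f$. By part 2, any fixed accuracy in total variation is reached in $O(n^{8/3})$ iterations.

Now let the centre of the disc be uniform on $T$. The same bound on $p^0$ holds, and $h^0\in L^2_0$. By (16) and the coupling above, the error is at most $\exp(Cn^{1/3}-ct/n^{13/6})+\varepsilon_n$. Thus $O(n^{5/2})$ iterations suffice. A translation invariant statistic, such as the number of close pairs, has the same distribution under both starts. It therefore converges within this shorter time in either case.

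The second example shows that the theorem cannot hold for all initial densities, and what the relative supremum norm measures in this model.

EXAMPLE 2. Let $L$ be a sufficiently large constant and $m$ the least even integer above $L$. Put $\rho=L/m$ and consider the sites

$$z_{ab}=\big(a\rho+(-1)^bs,\ b\rho+(-1)^as\big),\qquad a,b\in\mathbb Z/m\mathbb Z .$$

Neighbouring sites have distance $(\rho^2+4s^2)^{1/2}$. Choose $s=s_0>0$ so that this is 1. For large $L$ the sites are locally a small perturbation of the square lattice.

Five points of $\mathbb Z^2$ with mutual distances below $\sqrt5$ must be a point and its four neighbours. So five sites in a closed unit disc also form such a cross. The four outer sites have distance exactly 1 from the middle one, which lies inside their hull. The disc is therefore centred at the middle site. By compactness, for each $\epsilon>0$ there is a $\delta>0$ such that a position at distance at least $\epsilon$ from all sites is within $1+\delta$ of at most four of them.

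Decrease $s$ slightly, so that the sites move less than $\delta/2$ and neighbours have distance less than 1. Share the $n$ points as evenly as possible among sufficiently small neighbourhoods of the new sites. These patterns form a set $N$ of positive measure.

For a pattern in $N$, moving any point to a position outside the $\epsilon$-discs increases the number of far pairs by at least $n/m^2-10$. With $\epsilon=e^{-n}$, the probability of accepting a proposal is at most $e^{-cn}$.

Take $p^0$ with $|p^0/f-1|\le1$ everywhere and $p^0/f-1=1$ on $N$. By the lemma of Holden (1996), each iteration replaces the relative error by its average over one step of the chain. Hence

$$p^t/f-1\ge1-2te^{-cn}\qquad\text{on }N .$$

The relative supremum error stays above $1/2$ for exponentially many iterations. For the same $p^0$, the total variation error is small after $O(n^{8/3})$ iterations. A chain started inside $N$ is exponentially slow also in total variation.

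**8. Closing remarks.** For fixed attraction on a fixed two-dimensional torus, the slow motion of a Strauss cluster is polynomial in the number of points, with exponent $8/3$. The slow variable is the position of the cluster. For the initial density in part 3 of the theorem, the shape has its distribution under $\mu$ from the start. Diagnostics based on translation invariant statistics therefore cannot reveal this lack of convergence.

The theorem does not describe the formation of the cluster from points spread over the whole torus. By Example 2, such a result must show that the chain avoids frozen patterns. Windows with a boundary and values of $\theta$ depending on $n$ are not covered, and the exponent $13/6$ for the shape is not claimed to be sharp. In dimension $d$, the heuristic in the introduction suggests the relaxation time $n^{2+2/(d+1)}$. Only the case $d=2$ is proved here.
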